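# Horizon-Free Sampling Bounds and a Sharp Stability Threshold for Kernel-Based Stochastic Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-based stochastic reachability applies one regression, fitted to $M$ observed transitions, at every step of a backward recursion. We ask how much regularization is needed to keep the sampling error from accumulating over the time horizon. For independent observations from a distribution that is sub-invariant on the safe set, the threshold for the regularization parameter is $\lambda M\asymp\sqrt{d}$, up to one logarithmic factor, where $d$ is the effective dimension. Over all bounded kernels this is $\lambda\asymp M^{-2/3}$. Above the threshold, one computable state-based bound on the sampling error holds for all horizons simultaneously, with no assumption of mixing or smoothness. Below it, the estimated safety probability can grow exponentially, even with a Gaussian kernel and an exactly invariant sampling distribution. We also bound the regularization bias and find the exact stability threshold for trajectory data.

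## 1 Introduction

A safety specification often extends over hundreds of time steps, while the data describe only single transitions. Dynamic programming connects the two [1], and conditional distribution embeddings make it possible to run the dynamic program without a model [2]. The same sample is then reused at every step, so its errors may reinforce one another. *We determine when the sampling error of this recursion stays bounded over an arbitrarily long horizon.*

Our starting point is the work of Thorpe, Ortiz and Oishi [3]. They propose a state-based bound for one step, containing a term of order $1/(\lambda\sqrt M)$, and multiply it by the horizon $N$. That induction requires each step not to amplify earlier errors. The regression weights can be negative, however, so this property needs proof. We use none of the estimates in [3].

Error propagation has been studied extensively in policy evaluation. Tsitsiklis and Van Roy [4] showed that projected Bellman updates are stable under the invariant distribution and can diverge under other distributions. Exponential error growth under distribution shift is analyzed in [5, 6]. For independent transitions from the invariant distribution, Duan, Wang and Wainwright [7] give optimal bounds for discounted kernel temporal difference estimates, with polynomial dependence on the effective horizon. Nearly horizon-free bounds are known for finite state spaces [8], where the empirical model is itself a Markov chain. Recent safety guarantees for linear Markov decision processes use an independent sample at each stage [9].

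The closest horizon-uniform result that we know for kernel methods is that of Kostic et al. [10]. It concerns a modified forecaster for geometrically ergodic systems, under regularity conditions on the transfer operator. To our knowledge, no earlier work identifies the regularization at which sampling alone destabilizes the recursion, or bounds its sampling error uniformly in time without such conditions.

Our main contribution is this threshold, together with the bound that holds above it. Suppose the dynamics do not increase the sampling measure inside the safe set, as in the double integrator benchmark of [3]. If $\lambda M\gtrsim\sqrt d\,\log M$, the root mean square sampling error, maximized over all horizons, is at most of order
$$\frac1{\sqrt{\lambda M}}+\frac{\sqrt{d\log M}}{\lambda M}.$$
If $\lambda M$ is a small multiple of $\sqrt d$, the same quantity can be infinite. The threshold lies well below the condition $\lambda M\gtrsim d$ that a direct perturbation argument would need. We reach it by treating the recursion as a linear system in the horizon variable and applying a small-gain argument with a frequency-dependent scaling, a device borrowed from robust control [11].

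Section 2 describes the model and the estimator, and Section 3 proves the bounds. Section 4 shows that the threshold is sharp and discusses the choice of $\lambda$ and of the sampling scheme. Section 5 checks the hypotheses on the benchmarks of [3], and Section 6 concludes.

## 2 Preliminaries

Inner products are linear in the first argument. For vectors $a,b$ in a Hilbert space, $a\otimes b$ is the operator $f\mapsto\langle f,b\rangle a$. We write $\preceq$ for the semidefinite order, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. A scalar added to an operator is a multiple of the identity.

### 2.1 System Model & Safety Probabilities

Fix a stationary policy $\pi$, and let $Q(\cdot\mid x)$ be the closed-loop stochastic kernel on a Borel space $\mathcal X$. Write $Qf(x)=\int f(y)\,Q(\mathrm dy\mid x)$. Given a Borel safe set $\mathcal K$ and target set $\mathcal T$, let $r_N(x)$ be the probability that the process started at $x$ lies in $\mathcal K$ at times $0,\dots,N-1$ and in $\mathcal T$ at time $N$. Indexing the backward recursion of [1] by the number of remaining steps gives
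$$r_N=\mathbf 1_{\mathcal K}\,g_N,\qquad g_1=Q\mathbf 1_{\mathcal T},\qquad g_{s+1}=Q(\mathbf 1_{\mathcal K}g_s).$$

The kernel $Q$ is unknown. We observe $M\ge2$ independent copies $(x_i,y_i)$ of a pair $(X,Y)$, where $X\sim\mu$ and $Y\sim Q(\cdot\mid X)$.

**Assumption 1.** The measure $\mu$ is sub-invariant on the safe set: $\Pr(Y\in E\cap\mathcal K)\le\mu(E)$ for every Borel set $E$.

Every invariant distribution qualifies. So does the uniform distribution on a bounded region containing $\mathcal K$, if the dynamics consist of a volume-preserving map followed by independent additive noise. The assumption is in force throughout Section 3, and is used only through the inequality
$$\mathbb E\big[\mathbf 1_{\mathcal K}(Y)|f(Y)|^2\big]\le\|f\|_\mu^2. \tag{1}$$

### 2.2 The Approximate Backward Recursion

Let $k$ be a measurable positive-definite kernel on $\mathcal X$ with $k(x,x)\le1$. Assume that its reproducing kernel Hilbert space $\mathscr H$ is separable, and put $\phi(x)=k(x,\cdot)$. The state–input product kernel of [3], evaluated at $u=\pi(x)$, is of this form after normalization.

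Let $\lambda\in(0,1]$, $G=[k(x_i,x_j)]_{i,j}$ and $\boldsymbol k_x=[k(x_i,x)]_i$. The weights of the empirical embedding are $\beta(x)=(G+\lambda M)^{-1}\boldsymbol k_x$. The estimator of [2, 3] is $\hat r_N=\mathbf 1_{\mathcal K}\hat h_N$, where
$$\hat h_1(x)=\sum_{i=1}^M\beta_i(x)\mathbf 1_{\mathcal T}(y_i),\qquad \hat h_{s+1}(x)=\sum_{i=1}^M\beta_i(x)\mathbf 1_{\mathcal K}(y_i)\hat h_s(y_i). \tag{2}$$
Our bounds depend on the state through
$$\hat\sigma(x)^2=k(x,x)-\boldsymbol k_x^\top\beta(x)\in[0,1],$$
which is the usual Gaussian process posterior variance.

### 2.3 The Infinite-Sample Recursion

Define
$$\Sigma=\mathbb E[\phi(X)\otimes\phi(X)],\quad C=\mathbb E[\mathbf 1_{\mathcal K}(Y)\,\phi(X)\otimes\phi(Y)],\quad v=\mathbb E[\mathbf 1_{\mathcal T}(Y)\phi(X)],$$
and let $\hat\Sigma,\hat C,\hat v$ be the corresponding sample averages. By the push-through identity, (2) is equivalent to
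$$(\hat\Sigma+\lambda)\hat h_1=\hat v,\qquad(\hat\Sigma+\lambda)\hat h_{s+1}=\hat C\hat h_s, \tag{3}$$
and $\hat\sigma(x)^2=\lambda\langle(\hat\Sigma+\lambda)^{-1}\phi(x),\phi(x)\rangle$.

Let $h_s$ solve (3) with the hats removed, and put $r_N^\lambda=\mathbf 1_{\mathcal K}h_N$. We call $\hat r_N-r_N^\lambda$ the *sampling error* and $r_N^\lambda-r_N$ the *bias*. We use the norm $\|f\|_\lambda^2=\|f\|_\mu^2+\lambda\|f\|^2$ on $\mathscr H$, and the effective dimension [12]
$$d_\lambda=\operatorname{tr}\big(\Sigma(\Sigma+\lambda)^{-1}\big)\le1/\lambda .$$

## 3 Finite Sample Bounds for All Horizons

Fix $\delta\in(0,1)$ and a number $d\ge\max\{1,d_\lambda\}$. The choice $d=1/\lambda$ is always available. Our condition on the regularization is
$$\lambda M\ge54\sqrt d\;\ell,\qquad \ell=\log(M^6/\delta). \tag{4}$$
We first show that the infinite-sample recursion turns square-summable disturbances into bounded errors, and that the sampling noise is square-summable. We then transfer the first property to the empirical recursion.

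### 3.1 Energy Estimates

**Lemma 1.** *Let $e_0=0$ and $(\Sigma+\lambda)e_s=Ce_{s-1}+\zeta_s$ in $\mathscr H$ for $s\ge1$. Then*
$$\|e_N\|_\lambda^2\le\frac1\lambda\sum_{s=1}^N\|\zeta_s\|^2\qquad\text{for every }N.$$

*Proof.* By (1), $2\langle Ce_{s-1},e_s\rangle\le\|e_{s-1}\|_\mu^2+\|e_s\|_\mu^2$. Also $2\langle\zeta_s,e_s\rangle\le\lambda\|e_s\|^2+\|\zeta_s\|^2/\lambda$. Taking the inner product of the recursion with $2e_s$ therefore gives
$$\|e_s\|_\lambda^2\le\|e_{s-1}\|_\mu^2+\|\zeta_s\|^2/\lambda .$$
The claim follows by induction. ∎

The residuals of the infinite-sample recursion are
$$\xi_1(x,y)=\mathbf 1_{\mathcal T}(y)-h_1(x),\qquad \xi_s(x,y)=\mathbf 1_{\mathcal K}(y)h_{s-1}(y)-h_s(x)\quad(s\ge2).$$
By the definition of $h_s$, we have $\mathbb E[\xi_s\phi(X)]=\lambda h_s$. Hence the noise at step $s$,
$$\eta_s=\frac1M\sum_{i=1}^M\xi_s(x_i,y_i)\phi(x_i)-\lambda h_s,$$
has mean zero. We bound the whole sequence $(\eta_s)$ with one application of the following inequality.

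**Lemma 2 (Vector Bernstein inequality [13, Lemma 2]).** *Let $Z_1,\dots,Z_M$ be independent copies of a Hilbert space valued variable with $\|Z\|\le b$ and $\mathbb E\|Z\|^2\le1$. With probability at least $1-\delta/2$,*
$$\Big\|\frac1M\sum_iZ_i-\mathbb EZ\Big\|\le\frac{2b\log(4/\delta)}M+\sqrt{\frac{2\log(4/\delta)}M}.$$

**Lemma 3.** *Under (4), with probability at least $1-\delta/2$,*
$$\sum_{s\ge1}\|\eta_s\|^2\le\frac{4\log(4/\delta)}M.$$

*Proof.* Expanding the square gives
$$\mathbb E\big(\xi_s+h_s(X)\big)^2=\mathbb E\xi_s^2+2\lambda\|h_s\|^2+\|h_s\|_\mu^2 .$$
The left side is at most $1$ for $s=1$. For $s\ge2$ it is at most $\|h_{s-1}\|_\mu^2$, by (1). Summing over $s$, we obtain
$$\sum_{s\ge1}\mathbb E\xi_s^2+2\lambda\sum_{s\ge1}\|h_s\|^2\le1. \tag{5}$$

Regard $Z=(\xi_s(X,Y)\phi(X))_{s\ge1}$ as an element of $\ell^2(\mathscr H)$. By (5), $\mathbb E\|Z\|^2\le1$. Since $|h_s(x)|\le\|h_s\|$ for all $x$, (5) also gives
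$$\|Z\|\le\sqrt{1+1/(2\lambda)}+\sqrt{1/(2\lambda)}\le2/\sqrt\lambda .$$
Condition (4) implies $\lambda M\ge54\log(4/\delta)$. Lemma 2 now bounds the norm of $(\eta_s)$ by $(\sqrt2+4/\sqrt{54})\sqrt{\log(4/\delta)/M}$, and the prefactor is less than $2$. ∎

Inequality (5) plays the role that the law of total variance plays for finite models [8].

### 3.2 Stability of the Empirical Recursion

On the complexification of $\mathscr H$, define
$$A(w)=\lambda+\Sigma-wC,\qquad\hat A(w)=\lambda+\hat\Sigma-w\hat C,\qquad|w|\le1.$$
Their inverses are the transfer functions of the two recursions. To compare them we use the following form of the matrix Bernstein inequality.

**Lemma 4 (Operator Bernstein inequality [14, Theorem 7.3.1]).** *Let $Z_1,\dots,Z_M$ be independent copies of a random Hilbert–Schmidt operator with*
$$\|Z\|\le2V,\qquad\mathbb EZZ^*\preceq V,\qquad\mathbb EZ^*Z\preceq V,\qquad\mathbb E\|Z\|_{\rm HS}^2\le mV,$$
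*where $V,m>0$. For $t\ge\sqrt{V/M}+4V/(3M)$,*
$$\Pr\Big(\Big\|\frac1M\sum_iZ_i-\mathbb EZ\Big\|>t\Big)\le4(2m+1)\exp\Big(-\frac{Mt^2}{2V(1+4t/3)}\Big).$$

To obtain this form from [14], add a positive rank-one term to one variance bound so that its norm equals $V$. The intrinsic dimension is then at most $2m+1$. Increasing finite-dimensional compressions extend the statement from matrices to operators.

**Theorem 1.** *Under (4), with probability at least $1-\delta/2$, the operator $\hat A(w)$ is invertible for all $|w|\le1$, and*
$$\sup_{|w|\le1}\|A(w)\hat A(w)^{-1}\|\le1+15\sqrt{\frac{d\ell}{\lambda M}},\qquad\hat\Sigma+\lambda\preceq\tfrac32(\Sigma+\lambda).$$

*Proof.* In the first three steps $w$ is fixed and omitted from the notation, and $\phi=\phi(X)$.

*Step 1: dissipation.* Put $b=\phi(X)-\bar w\mathbf 1_{\mathcal K}(Y)\phi(Y)$ and $D=\mathbb E[b\otimes b]$. Then $A=\lambda+\mathbb E[\phi\otimes b]$, and $D\preceq4\Sigma$ by (1). Apply the identity
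$$2\operatorname{Re}\big((p-q)\bar p\big)=|p-q|^2+|p|^2-|q|^2$$
to $p=f(X)$ and $q=w\mathbf 1_{\mathcal K}(Y)f(Y)$. Taking expectations and using (1) gives
$$\operatorname{Re}\langle Af,f\rangle\ge\lambda\|f\|^2+\tfrac12\langle Df,f\rangle. \tag{6}$$
This is a complex version of the Dirichlet form identity for temporal difference learning [15].

Let $W=(\lambda+D/2)^{1/2}$. By (6) and the Lax–Milgram theorem, $A$ is invertible and $\|WA^{-1}W\|\le1$. In particular $\|A^{-1}\|\le1/\lambda$. We claim that $c=(A^{-1})^*b$ satisfies
$$\|c\|\le\frac2\lambda,\qquad\mathbb E[c\otimes c]\preceq\frac1{2\lambda},\qquad\mathbb E\|c\|^2\le\frac{4d}\lambda. \tag{7}$$
The first bound follows from $\|b\|\le2$. For the second, put $g=A^{-1}f$ and use (6):
$$\mathbb E|\langle f,c\rangle|^2=\langle Dg,g\rangle\le2\operatorname{Re}\langle f,g\rangle-2\lambda\|g\|^2\le\|f\|^2/(2\lambda).$$
For the third, $\|c\|\le\lambda^{-1/2}\|W^{-1}b\|$, and
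$$\mathbb E\|W^{-1}b\|^2=\operatorname{tr}\big(D(\lambda+D/2)^{-1}\big)\le\operatorname{tr}\big(4\Sigma(\lambda+2\Sigma)^{-1}\big)\le4d .$$

*Step 2: scaling.* Let $\Delta=\hat AA^{-1}-I$. This operator is the centered average of $M$ independent copies of $\phi\otimes c$. It suffices for invertibility that an operator similar to $\Delta$ have small norm. Define the deterministic operators
$$\Theta=\frac\lambda{4d}\,\mathbb E\big[\|c\|^2\,\phi\otimes\phi\big],\qquad S=(\tau+\Theta)^{1/2},\qquad\text{where }\tau=\frac1{\sqrt{8d}} .$$
By (7), $\operatorname{tr}\Theta\le1$. Consequently
$$\mathbb E\langle\Theta c,c\rangle\le\frac1{2\lambda},\qquad\|S\|\,\|S^{-1}\|\le\sqrt{1+1/\tau}\le2d^{1/4}. \tag{8}$$

The operator $S^{-1}\Delta S$ is the centered average of copies of $Z=(S^{-1}\phi)\otimes(Sc)$. Set $V=2\sqrt d/\lambda$. Since $\|Sc\|^2=\tau\|c\|^2+\langle\Theta c,c\rangle$ and $\phi\otimes\phi\preceq1$,
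$$\mathbb EZZ^*=S^{-1}\,\mathbb E\big[\|Sc\|^2\phi\otimes\phi\big]S^{-1}\preceq S^{-1}\Big(\frac{4d\tau}\lambda\Theta+\frac1{2\lambda}\Big)S^{-1}=\frac{\sqrt{2d}}\lambda\preceq V.$$
Since $\|S^{-1}\phi\|^2\le1/\tau$, (7) and (8) also give
$$\mathbb EZ^*Z\preceq\frac{1+\tau}{2\lambda\tau}\preceq V,\qquad\mathbb E\|Z\|^2_{\rm HS}\le\frac{4d+\sqrt{2d}}\lambda\le3\sqrt d\,V,\qquad\|Z\|\le\frac{4d^{1/4}}\lambda\le2V .$$

*Step 3: concentration.* Let $t=\sqrt{3V\ell/M}$. Condition (4) says that $t\le1/3$. Because $\ell\ge4$, this value is admissible in Lemma 4. With $m=3\sqrt d$ we obtain
$$\Pr\big(\|S^{-1}\Delta S\|>t\big)\le28\sqrt d\,e^{-\ell}\le\frac\delta{2M^5},$$
where the last step uses $\sqrt d\le M/(54\ell)$.

*Step 4: all frequencies.* The closed unit disc has a $3M^{-5/2}$-net with at most $M^5$ points. With probability at least $1-\delta/2$, we have $\|S^{-1}\Delta S\|\le t$ at every point of the net, each with its own $S$.

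The bounds $\|\hat A\|\le3$, $\|C\|\le1$, $\|\hat C\|\le1$ and $\|A^{-1}\|\le1/\lambda$ show that $\Delta(w)$ is Lipschitz with constant $4/\lambda^2$. For any $w$ in the disc, take $S$ from the nearest net point. By (8) and (4),
$$\|S^{-1}\Delta(w)S\|\le t+24\,d^{1/4}(\lambda M)^{-2}M^{-1/2}\le\tfrac32t\le\tfrac12 .$$
Thus $I+\Delta(w)$ is invertible, and so is $\hat A(w)$. The Neumann series gives
$$\|A\hat A^{-1}\|=\|(I+\Delta)^{-1}\|\le1+2d^{1/4}\cdot3t\le1+15\sqrt{d\ell/(\lambda M)}.$$

Finally, $\Delta(0)$ has spectral radius at most $1/2$. It is similar to the self-adjoint operator $(\Sigma+\lambda)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\lambda)^{-1/2}$, which therefore has norm at most $1/2$. This proves the second assertion. ∎

**Remark 1.** With $S=I$, the estimates (7) give $V$ of order $d/\lambda$. The same proof would then require $\lambda M\gtrsim d\ell$, or $\lambda\gtrsim\sqrt{\ell/M}$ when $d=1/\lambda$. The scaling replaces the two unequal variances, $d/\lambda$ and $1/\lambda$, by their geometric mean.

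### 3.3 Bound on the Safety Probability

We now combine these estimates. Define
$$\varepsilon=2\sqrt{\frac{\log(4/\delta)}{\lambda M}}\left(1+15\sqrt{\frac{d\ell}{\lambda M}}\right). \tag{9}$$

**Theorem 2.** *Suppose that Assumption 1 and (4) hold. With probability at least $1-\delta$, the following hold simultaneously for all $N\ge1$ and $x\in\mathcal X$.*

*(a) The sampling error satisfies*
$$\|\hat r_N-r_N^\lambda\|_\mu\le\varepsilon,\qquad|\hat r_N(x)-r_N^\lambda(x)|\le\sqrt{\frac3{2\lambda}}\;\hat\sigma(x)\,\varepsilon .$$

*(b) The total error satisfies*
$$\|\hat r_N-r_N\|_\mu\le\varepsilon+\Big(\sum_{s=1}^N\min_{f\in\mathscr H}\big\{\|f-g_s\|_\mu^2+\lambda\|f\|^2\big\}\Big)^{1/2}.$$

*(c) If $g_1,\dots,g_N$ lie in $\mathscr H$ and have norm at most $\Gamma$, then*
$$|\hat r_N(x)-r_N(x)|\le\sqrt{3/2}\;\hat\sigma(x)\Big(\frac\varepsilon{\sqrt\lambda}+\Gamma\sqrt N\Big).$$

*Proof.* We work on the intersection of the events of Lemma 3 and Theorem 1.

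(a) Let $e_s=\hat h_s-h_s$ and $e_0=0$. By (3),
$$(\hat\Sigma+\lambda)e_s-\hat Ce_{s-1}=\eta_s .$$
Define $\zeta_s=(\Sigma+\lambda)e_s-Ce_{s-1}$. Form the power series $e(w)=\sum_{s\ge1}e_sw^{s-1}$, and similarly $\eta(w)$ and $\zeta(w)$. Then $\hat Ae=\eta$ and $Ae=\zeta$ as formal series, so $\zeta=A\hat A^{-1}\eta$.

The right side is analytic for $|w|<1$. Parseval's identity, on circles with radii tending to $1$, gives
$$\sum_s\|\zeta_s\|^2\le\sup_{|w|\le1}\|A\hat A^{-1}\|^2\sum_s\|\eta_s\|^2\le\lambda\varepsilon^2 .$$
Lemma 1 now yields $\|e_N\|_\lambda\le\varepsilon$ for every $N$. For any $f\in\mathscr H$, the second assertion of Theorem 1 gives
$$|f(x)|\le\|(\Sigma+\lambda)^{-1/2}\phi(x)\|\,\|f\|_\lambda\le\sqrt{3/(2\lambda)}\;\hat\sigma(x)\|f\|_\lambda. \tag{10}$$
Taking $f=e_N$ completes (a).

(b) Let $\Pi$ map $g\in L^2(\mu)$ to the minimizer of $\|f-g\|_\mu^2+\lambda\|f\|^2$, viewed in $L^2(\mu)$. Then $0\preceq\Pi\preceq I$, and the minimum value is $\langle(I-\Pi)g,g\rangle_\mu$. We have
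$$h_s-g_s=\Pi u_s-(I-\Pi)g_s,$$
where $u_1=0$ and $u_s=Q(\mathbf 1_{\mathcal K}(h_{s-1}-g_{s-1}))$ for $s\ge2$. By Jensen's inequality and (1), $\|u_s\|_\mu\le\|h_{s-1}-g_{s-1}\|_\mu$. Convexity of the square, applied in an eigenbasis of $\Pi$, gives
$$\|h_s-g_s\|_\mu^2\le\|u_s\|_\mu^2+\langle(I-\Pi)g_s,g_s\rangle_\mu .$$
Summing over $s$ and using (a) proves (b).

(c) Conditioning on $X$ shows that $\Sigma g_1=v$ and $\Sigma g_{s+1}=Cg_s$ for $s<N$. Thus $h_s-g_s$ satisfies the recursion of Lemma 1 with $\zeta_s=-\lambda g_s$. Hence $\|h_N-g_N\|_\lambda\le\Gamma\sqrt{\lambda N}$. Now apply (10) and (a). ∎

**Remark 2.** With $d=1/\lambda$, the bound in (a) is computable from the sample. When $\lambda M\gtrsim d\ell$, its pointwise form has order $\hat\sigma(x)\sqrt{\log(4/\delta)/(\lambda^2M)}$. This is the order of the one-step concentration term in [3], reduced by the factor $\hat\sigma(x)$, and it covers all horizons with no factor $N$. Only the bound on the bias depends on the horizon.

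## 4 Parameter Selection and Sampling Design

### 4.1 Sharpness of the Threshold

Ridge regression gives less weight to an observation that it can fit with a feature specific to that observation. This is related to the inversion bias of sample covariance matrices [16]. The relative change in weight can be of order $1/(\lambda M)$, and it can destroy invariance. In the following system, transitions that increase a certain feature keep almost their full weight, while transitions that decrease it do not.

**Theorem 3.** *Let $p\in(0,1/2]$ and $pM\ge4000(1+\lambda M)^3$. There exist a Markov chain on a finite subset of a Euclidean space, an invariant distribution $\mu$, sets $\mathcal K=\mathcal T$, and a state $x_0$ with the following properties for the kernel $k(x,x')=\exp(-\|x-x'\|^2/2)$:*

*(a) $d_\lambda\le1+2p/\lambda$, and $r_N(x_0)=1$ for all $N$;*

*(b) with probability at least $0.9$, $\hat r_N(x_0)\to+\infty$ exponentially fast as $N\to\infty$.*

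*Proof.* Set
$$\gamma=\lambda M,\qquad\theta=\frac1{10(1+\gamma)},\qquad a=\frac12,\qquad b=\frac{1+\theta}2,\qquad n=60M^2 .$$
For $\alpha\in(0,1)$, let $z_j(\alpha)$ be the point at distance $\sqrt{2\log(1/\alpha)}$ along the $j$th positive coordinate axis of $\mathbb R^{n+1}$, $j=0,\dots,n$. Then
$$k(z_j(\alpha),z_l(\alpha'))=\alpha\alpha'\qquad(j\ne l).$$
Put $\kappa=k(z_j(a),z_j(b))$. The inequality $(r-r')^2\le r^2-r'^2$ for $r\ge r'\ge0$ gives $1-\theta\le\kappa\le1$.

The chain has three types of state:

1. For $1\le j\le n$, the state $z_j(a)$ has mass $p/n$ and moves to $z_j(b)$.
2. For $1\le j\le n$, the state $z_j(b)$ has mass $p/n$ and moves to $z_l(a)$, with $l$ uniform on $\{1,\dots,n\}$.
3. The state $z_0(a)$ has mass $1-2p$ and is absorbing.

These masses define an invariant $\mu$. Let $\mathcal K=\mathcal T$ consist of the states of types 1 and 2, and let $x_0=z_1(a)$. Then $r_N(x_0)=1$. The operator $\Sigma$ is the sum of a positive operator of rank at most one and a positive operator of trace $2p$. Its eigenvalues after the first therefore sum to at most $2p$, which proves (a).

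Let $M_1,M_2,M_3$ count the observations of each type. Consider the event that both of the following hold:

- $|M_1-pM|\le\theta pM$ and $|M_2-pM|\le\theta pM$;
- the axis indices drawn in the sample, one per observation of type 1 and two per observation of type 2, are distinct and different from $1$.

By Chebyshev's inequality and a union bound, this event fails with probability at most $2/(\theta^2pM)+3M^2/n\le0.1$. Assume that it holds.

Write $\hat h_s=\sum_ic_{s,i}\phi(x_i)$, where $(G+\gamma)c_s$ is the vector of labels in (2). Introduce the formal series
$$H=\sum_{s\ge1}\hat h_sw^{s-1},\qquad c_i=\sum_{s\ge1}c_{s,i}w^{s-1},\qquad m=\sum_i\alpha_ic_i,$$
where $\alpha_i\in\{a,b\}$ is the parameter of $x_i$. Then $H(x_0)=am$, and (2) becomes
$$H(x_i)+\gamma c_i=\mathbf 1_{\mathcal K}(y_i)\big(1+wH(y_i)\big).$$

For types 1 and 2, $H(x_i)=\alpha_im+(1-\alpha_i^2)c_i$. For type 1, $H(y_i)=bm+(\kappa-ab)c_i$, and for type 2, $H(y_i)=am$. Define
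$$P_1(w)=\gamma+1-a^2-w(\kappa-ab),\qquad P_2=\gamma+1-b^2 .$$
The equations for the three types are then
$$P_1c_i=1-(a-wb)m,\qquad P_2c_i=1-(b-wa)m,\qquad\big(\gamma+(1-a^2)M_3\big)c_i=-am .$$
Substituting into the definition of $m$ gives
$$m(w)=\frac{aM_1/P_1+bM_2/P_2}{F(w)},\qquad F(w)=1+q+\frac{aM_1(a-wb)}{P_1}+\frac{bM_2(b-wa)}{P_2}, \tag{11}$$
where $q=a^2M_3/(\gamma+(1-a^2)M_3)\in[0,1/3]$.

We show that $F(1)<0$. We have
$$0<P_1(1)=\gamma+1-\kappa+\theta/4\le\gamma+0.125,\qquad\gamma+0.697\le P_2\le\gamma+1 .$$
Hence $P_2/P_1(1)\ge1+5.7\theta$. Since $\theta\le0.1$,
$$\frac{M_1}{P_1(1)}-\frac{(1+\theta)M_2}{P_2}\ge\frac{pM}{P_2}\big[(1-\theta)(1+5.7\theta)-(1+\theta)^2\big]\ge\frac{2\theta pM}{1+\gamma}=20\,\theta^2pM .$$
The left side enters $F(1)$ with coefficient $-\theta/4$. Therefore $F(1)\le4/3-5\theta^3pM<0$.

The product $P_1F$ is a quadratic polynomial with positive leading coefficient. It is positive at $0$ and negative at $1$, so it has one simple root $w_*\in(0,1)$ and one root greater than $1$. The numerator in (11), multiplied by $P_1$, is a linear polynomial that is positive at $w_*$. Partial fractions now show that $w_*^N\hat h_N(x_0)$ converges to a positive limit. ∎

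**Corollary 1.**

*(a) Let $2\le d\le1/\lambda$, and consider all kernels and systems of Section 2 that satisfy Assumption 1 and $d_\lambda\le d$. Theorem 2 applies to each of them if $\lambda M\ge54\sqrt d\,\ell$. If $1\le\lambda M\le\sqrt d/400$, then for one of them the estimate diverges exponentially with probability at least $0.9$.*

*(b) Without a restriction on $d_\lambda$, Theorem 2 applies whenever $\lambda\ge(54\ell/M)^{2/3}$. Divergence with probability at least $0.9$ is possible whenever $\lambda\le M^{-2/3}/20-1/M$.*

*Proof.* The positive assertions restate (4), with $d=1/\lambda$ in (b). The negative assertions follow from Theorem 3, with $p=\lambda d/4$ in (a) and $p=1/2$ in (b). ∎

In particular, an error bound linear in $N$ cannot hold for (2) without further conditions, even under exactly stationary sampling. The instability is caused by sampling alone, since by (5) the infinite-sample recursion is stable for every $\lambda>0$.

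### 4.2 Choice of the Regularization Parameter

Fix $\delta$, and suppose that $\|g_s\|\le\Gamma$ for all $s$. Theorem 2(b) bounds the total error in $L^2(\mu)$ by $\varepsilon+\Gamma\sqrt{\lambda N}$. Longer horizons thus call for smaller $\lambda$, and (4) says how far $\lambda$ can be reduced. The choice $\lambda=(NM)^{-1/2}$ gives error $O((N/M)^{1/4})$, provided $\lambda M\ge54d\ell$.

Condition (4) by itself implies $\varepsilon\le\sqrt{\log(4/\delta)/\ell}$, which tends to zero as $M\to\infty$. Taking $\lambda=(54\ell/M)^{2/3}$ therefore gives vanishing error for every bounded kernel whenever
$$N=o\big((M/\log M)^{2/3}\big).$$

More is possible for a Gaussian kernel when $\mu$ is supported in a fixed bounded subset of $\mathbb R^n$. Truncating the Taylor feature expansion at degree $O(\log(e/\lambda))$ leaves a remainder of trace at most $\lambda$, so $d_\lambda=O(\log^n(e/\lambda))$. The admissible range of horizons becomes
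$$N=o\big(M/\log^{1+n/2}M\big).$$
This bound on $d_\lambda$ also explains why the Gaussian example of Theorem 3 is high-dimensional.

### 4.3 Trajectory Data

When the observations are consecutive transitions, most successors are also predecessors. The sample is then nearly invariant, a fact used in pathwise temporal difference analysis [17]. This leads to an exact stability threshold that requires no probabilistic assumption.

**Proposition 1.** *Suppose the sample consists of all transitions along $R$ trajectories, with mean length $L=M/R$, and put $\lambda_L=1/(2(L+1))$. If $\lambda>\lambda_L$, then*
$$\sum_{N\ge1}\sup_x|\hat r_N(x)|^2\le(\lambda-\lambda_L)^{-2}.$$
*For every integer $L\ge1$ and every $\lambda<\lambda_L$, there are a kernel and a sample of this form for which $\hat r_N$ grows exponentially.*

*Proof.* Let $a_0,\dots,a_J$ be the values of $|f|$ along a trajectory with $J$ transitions. By the Cauchy–Schwarz inequality,
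$$\sum_{t<J}a_t(a_t-a_{t+1})=\frac12\Big(a_0^2+\sum_{t<J}(a_{t+1}-a_t)^2-a_J^2\Big)\ge-\frac J{2(J+1)}\,a_J^2 .$$
Sum over the trajectories, using $a_J\le\|f\|$ and the concavity of $J/(J+1)$. This gives
$$\operatorname{Re}\langle\hat A(w)f,f\rangle\ge(\lambda-\lambda_L)\|f\|^2\qquad(|w|\le1).$$
Since $\sum_N\hat h_Nw^{N-1}=\hat A(w)^{-1}\hat v$ and $\|\hat v\|\le1$, Parseval's identity proves the first claim.

For the second, take $k(x,x')=xx'$ on $\mathcal X=\mathcal K=\mathcal T=[0,1]$. Let every trajectory visit $a_t=(t+1)/(L+1)$ for $t=0,\dots,L$. Then $\hat h_1\ne0$, and each step multiplies $\hat h_s$ by
$$\frac{\sum_{t<L}a_ta_{t+1}}{\sum_{t<L}a_t^2+\lambda L}=\frac{\sum_{t<L}a_t^2+\lambda_LL}{\sum_{t<L}a_t^2+\lambda L}>1.\qquad∎$$

For $L=1$, the last example is an independent sample from a point mass, and it diverges for every $\lambda<1/4$ and every $M$. Assumption 1 therefore cannot be omitted from Theorem 2.

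## 5 Examples

We check the hypotheses analytically on two benchmarks from [3].

### 5.1 Stochastic Double Integrator

The closed-loop system is
$$x_{t+1}=Fx_t+\omega_t,\qquad F=\begin{bmatrix}1&0.25\\0&1\end{bmatrix},\qquad\omega_t\sim\mathcal N(0,0.01I).$$
Here $\mathcal K=\mathcal T=[-1,1]^2$, the measure $\mu$ is uniform on $[-1.1,1.1]^2$, and the kernel is Gaussian with bandwidth $0.1$. Since $\det F=1$, the density of $Y$ never exceeds the constant density of $\mu$. Assumption 1 follows.

The value functions jump at the boundary of $\mathcal K$, so they do not belong to $\mathscr H$. Theorem 2(c) concerns the smoother functions $g_s=QU_s$, where $0\le U_s\le\mathbf 1_{\mathcal K}$. Let $\widetilde U_s$ be the Fourier transform of $U_s$. The Fourier formula for the norm of $\mathscr H$, together with $\|F\|^2<2$, gives
$$\|g_s\|^2=\frac1{0.02\pi\,(2\pi)^2}\int|\widetilde U_s(\nu)|^2e^{-0.01\|\nu\|^2+0.005\|F^\top\nu\|^2}\,\mathrm d\nu\le\frac{4}{0.02\pi}<64 .$$
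Under (4), all three parts of Theorem 2 therefore apply, with $\Gamma=8$ at every horizon. Our constants are conservative, and (4) requires more than the $2500$ observations used in [3].

### 5.2 Cart-Pole System

The nonlinear cart-pole experiment in [3] takes $M=10{,}000$ observations from ten trajectories and runs the recursion for $600$ steps. If all consecutive transitions are retained, Proposition 1 rules out divergence for every $\lambda>1/2002$, whatever the controller and disturbance. This is a guarantee of stability only. For the same number of unrelated transitions, the corresponding worst-case threshold is $1/4$.

## 6 Conclusion

Under sub-invariant sampling, the sampling error of the kernel backward recursion is bounded uniformly over all horizons once $\lambda M$ exceeds the square root of the effective dimension by a logarithmic factor. The square root is necessary, so the worst-case threshold for $\lambda$ is $M^{-2/3}$ up to logarithms. For a single trajectory, the stability threshold is exactly $1/(2(M+1))$.

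We have not determined whether the logarithm in (4) is needed. The frequency-domain argument also requires a linear, time-invariant recursion, and does not cover time-varying safe sets, clipping at intermediate steps, or maximization over inputs.
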